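# Convergence properties of rounded Markov chains in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Markov chains on $\mathbf R^d$ whose state is rounded to a grid after every iteration. Suppose that the exact chain contracts in quadratic Wasserstein distance, and that its updates, of all coordinates or of a random block, have suitably regular densities. We prove that on a sufficiently fine grid the rounded chain converges in total variation at nearly the contraction rate of the exact chain. The required mesh depends on the contraction and regularity constants, but not on $d$. The result covers Gaussian Gibbs samplers, a class of data augmentation algorithms, and Langevin algorithms for smooth, strongly log-concave regression posteriors. Contraction cannot be replaced by rapid convergence: we exhibit a Gibbs sampler for a well-conditioned log-concave target which rounding makes exponentially slow.

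## 1. Introduction.

A Markov chain Monte Carlo algorithm is usually analysed as a chain $P(x,\cdot)$ on $\mathbf R^d$, but it runs on a machine which stores a fixed number of digits per coordinate. Roberts, Rosenthal and Schwartz (1998) modelled the machine's chain by
$$\widetilde P(x,A)=P(x,h^{-1}(A)),\tag{1}$$
where $h$ is a roundoff function. They asked whether $\widetilde P$ converges, whether it does so at about the same rate as $P$, and whether its stationary distribution $\widetilde\pi$ is near that of $P$. Their positive results on roundoff assume a drift function with uniformly continuous logarithm, and they let the rounding error tend to zero while the chain stays fixed.

In applications it is the precision $\delta$ which stays fixed, while the dimension grows. Each iteration then commits an error of length about $\delta\sqrt d$, which is not a small perturbation. For instance, let $P(x,\cdot)=N(x/2,I)$, with stationary distribution $\pi$, and round down to multiples of a small $\delta$. The coordinates are independent under both $\widetilde\pi$ and $\pi\circ h^{-1}$, with means about $-\delta$ and $-\delta/2$ respectively, so these two laws become mutually singular as $d\to\infty$. We shall show that, for a large class of chains, the convergence rate is nevertheless preserved at a precision independent of $d$.

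Our chains are as follows. Partition $\{1,\dots,d\}$ into blocks $B_1,\dots,B_m$, and let $P=\frac1m\sum_jP_j$. Here $P_j$ replaces the coordinates of $x$ in $B_j$ by a draw $Y_j$ from a density $p_j(x,\cdot)$, and $p_j$ is positive and smooth in both arguments. The case $m=1$ is a general chain with a smooth positive density, and $m=d$ includes single-site Gibbs samplers. Reversibility is not assumed.

Let $|\cdot|$ be the Euclidean norm. Fix $K\ge1$ and a symmetric matrix $H$ with $K^{-2}I\preceq H\preceq I$. Put $\|v\|^2=v\cdot Hv$, and let $W$ be the quadratic Wasserstein distance for $\|\cdot\|$. For given $x$, define the *scores*
$$s_{ij}^t(y)=\frac{p_j(x+te_i,y)-p_j(x,y)}{t\,p_j(x,y)},\qquad s_{ij}^0(y)=\frac{\partial}{\partial x_i}\log p_j(x,y),$$
and write $\|\cdot\|_2$ for the norm in $L^2(p_j(x,\cdot))$. We make three assumptions.

**(A1)** *Contraction.* For some $0<\gamma\le1$ and all $x,x'$,
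$$\frac1m\sum_jW\big(P_j(x,\cdot),P_j(x',\cdot)\big)^2\le\Big(1-\frac\gamma m\Big)\|x-x'\|^2 .$$

**(A2)** *Regular updates.* For all $x$ and $j$, we have $\|\nabla_y^2\log p_j(x,\cdot)\|_{\rm op}\le K^2$, and $\operatorname{Var}\varphi(Y_j)\le K^2\,\mathbf E|\nabla\varphi(Y_j)|^2$ for smooth $\varphi$.

**(A3)** *Bounded Fisher information.* For all $x$ and $v$, we have $\sum_j\|\sum_iv_is_{ij}^0\|_2^2\le K^2|v|^2$.

In place of uniform continuity of a drift function we use uniform continuity of the scores, measured by
$$\omega(\delta)=\sup\Big\{\Big(\sum_j\Big\|\sum_iv_i(s_{ij}^{t_i}-s_{ij}^0)\Big\|_2^2\Big)^{1/2}:\ x\in\mathbf R^d,\ |v|=1,\ t\in[-\delta,\delta]^d\Big\}.$$
In all our applications $\omega(\delta)=O(\delta)$, uniformly in $d$.

The rounded chain lives on a grid $\mathcal G=\mathcal G_1\times\dots\times\mathcal G_d$. Each $\mathcal G_i\subseteq\mathbf R$ is a discrete set of at least two points, with gaps between consecutive points lying in $[\delta_0,\delta]$ for some $\delta_0>0$. Rounding is coordinatewise: $h_i$ is any measurable map which fixes $\mathcal G_i$, sends each point of a gap to an endpoint of that gap, and sends points beyond the range of $\mathcal G_i$ to the nearest grid point. We allow $h$ to be drawn at random, independently at each iteration, so stochastic rounding is included. Throughout we assume that *either every $\mathcal G_i$ is unbounded in both directions, or $H$ is diagonal.*

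Our main results (Theorems 6 and 7) concern the constant
$$\widetilde\gamma=\gamma-48K^7\big(\delta+\omega(\delta)\big),\tag{2}$$
which involves neither $d$ nor $m$. If $\widetilde\gamma>0$, then $\widetilde P$ satisfies a discrete gradient inequality with factor $1-\widetilde\gamma/m$. It therefore converges in total variation at rate $(1-\widetilde\gamma/m)^{1/2}$, with a prefactor polynomial in $d$, $1/\delta_0$ and the initial distance from equilibrium. Apart from overflow, its stationary distribution is within $3K\delta/\gamma$ per coordinate of the correct one (Theorem 8). The model is (1), so arithmetic *within* an update is taken to be exact. Updates with a rejection step are not covered.

Earlier perturbation theory compares $\widetilde P$ with $P$; see Breyer, Roberts and Rosenthal (2001), Ferré, Hervé and Ledoux (2013), and the survey of Rudolf, Smith and Quiroz (2024). For contracting chains, Rudolf and Schweizer (2018) bound the Wasserstein distance between exact and perturbed laws, and Zhang, Wilson and De Sa (2022) give bounds of this type for low-precision Langevin algorithms. Such bounds level off at a distance which grows like $\sqrt d$. They do not show that the rounded chain forgets its starting point.

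The closest results on mixing concern reversible grid chains with explicit stationary laws. Jüngel and Schuh (2024) treat finite-volume Langevin dynamics under diagonal dominance of the Hessian. Eldan, Koehler and Zeitouni (2022) and Chen and Wang (2026) obtain spectral gaps from matrix conditions on the stationary law. Our $\widetilde P$ is in general not reversible, $\widetilde\pi$ is unknown, and we impose no diagonal dominance. That this last point matters is suggested by Kim and Park (2026), who find exponential hitting times for stochastically rounded gradient descent on well-conditioned quadratics.

Our proofs borrow the Bochner identity and the use of gradient inequalities from Bakry–Émery theory (Bakry, Gentil and Ledoux, 2014), and the linearisation of $W$ from Otto and Villani (2000). Condition (A1) is a quadratic form of the positive curvature condition of Ollivier (2009); for its duality with gradient bounds see Kuwada (2010). The new ingredients are an integration by parts formula for rounded functions with a dimension-free error, and an argument which absorbs this error uniformly in the number of blocks.

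Section 2 shows what can happen without (A1). Section 3 proves the integration by parts formula, and Section 4 the gradient inequality. Sections 5 and 6 treat convergence rates and stationary distributions, and Section 7 checks the assumptions for several algorithms.

## 2. An example of slow convergence caused by roundoff.

One might hope that smoothness and rapid convergence of $P$ would suffice. They do not, even for a Gibbs sampler whose target has the form of a Gaussian prior times a multinomial logit likelihood.

**Proposition 1.** *There are absolute constants $c,C>0$ with the following property. Let $0<\delta\le1$, let $d\ge1/\delta$ be a multiple of 4, and let $h(x)_i=\delta\lfloor x_i/\delta\rfloor$. Then there is an analytic function $U$ on $\mathbf R^d$, with $I\preceq\nabla^2U\preceq CI$, such that the random-scan Gibbs sampler $P$ for $\pi\propto e^{-U}$, with two equal blocks, satisfies:*

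*(a) (A2) and (A3) hold with $K=C$, and $\omega(\epsilon)\le C\epsilon$ for $\epsilon\le c$;*

*(b) $\mathrm{KL}(\mu P\,|\,\pi)\le(1-c)\,\mathrm{KL}(\mu\,|\,\pi)$ for every $\mu$;*

*(c) for some grid points $x,x'\in[-4\delta,0]^d$ and all $n$,*
$$\|\widetilde P^n(x,\cdot)-\widetilde P^n(x',\cdot)\|_{\rm var}\ge1-Cn\,e^{-c\delta^2d}.$$

**Proof.** Put $k=d/2$, $\Delta=\delta\sqrt k/2$, and $r_j(x)=-\frac2{k\delta}\sum_{i\in B_j}x_i$. Define
$$U(x)=\tfrac12|x|^2+\Delta^2\phi\big(r_1(x),r_2(x)\big),\qquad\phi(r_1,r_2)=\tfrac35\log\big(1+e^{10(2r_1-r_2-4)}+e^{10(2r_2-r_1-4)}\big).$$
The linear forms $\Delta r_1,\Delta r_2$ are orthonormal, and $\phi$ is convex with bounded second and third derivatives. This gives the bounds on $\nabla^2U$. Ascolani, Lavenant and Zanella (2024) prove that, under such bounds, the random-scan Gibbs sampler with $m$ blocks contracts relative entropy by the factor $1-1/(Cm)$. Hence (b) holds.

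For (a), the bounds on $\nabla^2U$ give (A2). We then apply Lemma 10 below, with $Z=(Y_1,Y_2)$, $\Psi(z)=|z|^2/2$ and
$$\Theta(x,z)=-\Delta^2\phi(r_1(z),r_2(x))-\Delta^2\phi(r_1(x),r_2(z)).$$
Its hypotheses hold because the columns of $N_0$ have length $O(d^{-1/2})$, and those of $N_t-N_0$ have length $O(d^{-1/2}|t_i|/(\delta d))$.

For (c), let $\lambda\in\{0,6\}$, and let $A_\lambda$ be the set of grid points at which both $r_1$ and $r_2$ lie within $\frac14$ of $\lambda+1$. Consider an update of the first block from a point of $A_\lambda$, giving a vector $Y$ before rounding. The part of $Y$ orthogonal to $(1,\dots,1)$ is standard Gaussian, and $r_1(Y)$ has density proportional to $\exp(-\Delta^2(r^2/2+\phi(r,r_2)))$.

We have $\partial_1\phi=6(2w_1-w_2)$, where $w_1,w_2$ are the shares of the two exponentials in the sum defining $\phi$. Let $|r-\lambda|\le0.01$. If $\lambda=0$ then $w_1,w_2\le e^{-14}$, and if $\lambda=6$ then $w_1\le1-w_2\le e^{-14}$. In either case $|\partial_1\phi+\lambda|<0.01$, so the mode of $r_1(Y)$ is within $0.01$ of $\lambda$. The negative log density has second derivative between $\Delta^2$ and $C\Delta^2$. Therefore $|r_1(Y)-\lambda|\le0.11$, except with probability $O(e^{-\Delta^2/200})$.

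Rounding adds $\frac2k\sum_i\{Y_i/\delta\}$ to $r_1$, where $\{\cdot\}$ is the fractional part. We may write $Y_i=\xi_i+a$, with $\xi_i$ independent standard normals and $a$ a common random shift. For each fixed $a$, the Fourier series of $\{\cdot\}$ gives
$$\Big|\mathbf E\{(\xi_i+a)/\delta\}-\tfrac12\Big|\le\sum_{l\ge1}e^{-2\pi^2l^2/\delta^2}<0.01 .$$
By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical distribution function of the $\{\xi_i/\delta\}$ is uniformly within $0.02$ of the true one, except with probability $2e^{-k/1250}$. The function $u\mapsto\{u+a/\delta\}$ has variation at most 2 on $[0,1)$. Outside the exceptional event, the added term is thus within $0.1$ of 1, for all $a$ at once.

The second block behaves in the same way, so $\widetilde P$ leaves $A_\lambda$ with probability $O(e^{-c\delta^2d})$ per step. Let $x$ have half of the coordinates in each block equal to $0$ and half equal to $-\delta$, and let $x'=x-3\delta(1,\dots,1)$. Then $x\in A_0$ and $x'\in A_6$. These sets are disjoint, which proves (c). ∎

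## 3. Integration by parts under roundoff error.

In this section we fix $x$ and a block $B=B_j$, and assume (A2). Expectations are under $\nu=p_j(x,\cdot)=e^{-V}$ on $\mathbf R^B$, and $L_0^2$ is the space of mean-zero functions in $L^2(\nu)$. Let $M=(H_{BB})^{-1}$, so that $I\preceq M\preceq K^2I$. Write $\partial_i^*\varphi=-\partial_i\varphi+\varphi\,\partial_iV$ for the adjoint of $\partial_i$.

We first associate a velocity field with each score.

**Lemma 2.** *For $u\in C_c^\infty(\mathbf R^B)$, let $b=M\nabla u$ and $\mathcal Lu=\sum_i\partial_i^*b_i$. Then*
$$\|b\|_2\le K^2\|\mathcal Lu\|_2,\qquad\sum_i\|\partial_i^*b_i\|_2^2\le3K^8\|\mathcal Lu\|_2^2.\tag{3}$$
*The functions $\mathcal Lu$ are dense in $L_0^2$. Thus $\mathcal Lu\mapsto b$ extends to a linear map $T$ on $L_0^2$, of norm at most $K^2$, and $\mathbf E[\varphi s]=\mathbf E[\nabla\varphi\cdot Ts]$ for all $\varphi\in C_c^\infty$ and $s\in L^2_0$.*

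**Proof.** By the Poincaré inequality in (A2),
$$\mathbf E[\nabla u\cdot M\nabla u]=\mathbf E[u\,\mathcal Lu]\le K\big(\mathbf E[\nabla u\cdot M\nabla u]\big)^{1/2}\|\mathcal Lu\|_2 .$$
Since $|b|^2\le K^2\,\nabla u\cdot M\nabla u$, the first bound follows.

The relation $\partial_i\partial_l^*=\partial_l^*\partial_i+\partial_i\partial_lV$ gives
$$\mathbf E[\partial_i^*b_i\,\partial_l^*b_l]=\mathbf E[\partial_lb_i\,\partial_ib_l]+\mathbf E[b_ib_l\,\partial_i\partial_lV].\tag{4}$$
Let $J=M\nabla^2u$ be the Jacobian of $b$. Summing (4) over all $i,l$ shows that $\mathbf E\operatorname{tr}(J^2)\le(1+K^6)\|\mathcal Lu\|_2^2$. Now $J=M^{1/2}\Sigma M^{-1/2}$ with $\Sigma=M^{1/2}(\nabla^2u)M^{1/2}$ symmetric, so $\sum_{i,l}J_{il}^2\le K^2\operatorname{tr}(\Sigma^2)=K^2\operatorname{tr}(J^2)$. Summing (4) over $i=l$ therefore gives
$$\sum_i\|\partial_i^*b_i\|_2^2\le\big(K^2(1+K^6)+K^6\big)\|\mathcal Lu\|_2^2,$$
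which proves (3).

The density argument is standard (cf. Cordero-Erausquin, Fradelizi and Maurey, 2004). If $w\in L^2(\nu)$ is orthogonal to every $\mathcal Lu$, then by elliptic regularity $w$ is smooth and $\mathcal Lw=0$. For $\chi\in C_c^\infty$ it follows that
$$\mathbf E[\nabla(\chi w)\cdot M\nabla(\chi w)]=\mathbf E[w^2\,\nabla\chi\cdot M\nabla\chi].$$
Taking $\chi=1$ on larger and larger balls, with $\sup|\nabla\chi|\to0$, we see that $w$ is constant. The last identity of the lemma holds for $s=\mathcal Lu$, and extends by continuity. ∎

Let $f$ be a bounded function on $\prod_{i\in B}\mathcal G_i$. For $i\in B$, define $F_i(y)$ by rounding all coordinates of $y$ except the $i$th, and interpolating $f$ linearly in the $i$th (constantly beyond the range of $\mathcal G_i$). Put $g_i=\partial_iF_i$. Thus $g_i(y)$ is the slope of $f$ along a grid edge at $h(y)$, or is zero if $y_i$ is out of range.

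**Lemma 3.** *For every $s\in L_0^2$,*
$$\big|\mathbf E[(f\circ h)\,s]-\mathbf E[g\cdot Ts]\big|\le2K^4\delta\,\|g\|_2\,\|s\|_2 .$$

**Proof.** By conditioning on $h$ and by continuity, we may suppose that $h$ is deterministic and $s=\mathcal Lu$. We have $|f\circ h-F_i|\le\delta|g_i|$ almost everywhere, and $\mathbf E[F_i\,\partial_i^*b_i]=\mathbf E[g_ib_i]$. Hence the left side equals
$$\Big|\sum_i\mathbf E\big[(f\circ h-F_i)\,\partial_i^*b_i\big]\Big|\le\delta\sum_i\|g_i\|_2\,\|\partial_i^*b_i\|_2 .$$
Now apply the Cauchy–Schwarz inequality and (3). ∎

Each term of the divergence $\sum_i\partial_i^*b_i$ required us to undo the rounding of only one coordinate. This is why the error is of order $\delta$ rather than $\delta\sqrt d$.

## 4. Robustness of contraction under roundoff error.

Regard $\mathbf R^{B_j}$ as a subspace of $\mathbf R^d$, and let $\Pi_j$ be the projection onto it which is orthogonal for $\|\cdot\|$.

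**Lemma 4.** *Let $v\in\mathbf R^d$, and let $v^1,\dots,v^m$ be random vectors with $v^j-v\in\mathbf R^{B_j}$ and $\frac1m\sum_j\mathbf E\|v^j\|^2\le\|v\|^2$. Then*
$$\sum_j\mathbf E\|\Pi_jv^j\|^2\le K^2\|v\|^2,\qquad\sum_j\mathbf E\|v^j-v\|^2\le4K^2\|v\|^2 .$$

**Proof.** We have $\Pi_jv=(H_{B_jB_j})^{-1}(Hv)_{B_j}$, so $\sum_j\|\Pi_jv\|^2\le K^2|Hv|^2\le K^2\|v\|^2$. The first bound now follows from $\|v^j\|^2-\|v\|^2=\|\Pi_jv^j\|^2-\|\Pi_jv\|^2$, and the second from $v^j-v=\Pi_jv^j-\Pi_jv$. ∎

We next differentiate (A1). The scores $s_{ij}^t$ with $t\ne0$ have mean zero. If (A3) holds and $\omega(\delta)<\infty$, they are bounded in $L^2$ as $t\to0$, so $s_{ij}^0$ also has mean zero. Write $T_j$ for the map of Lemma 2 in block $j$.

**Lemma 5.** *Assume (A1)–(A3) and $\omega(\delta)<\infty$. Given $x$ and $v$, put $\sigma_j=\sum_iv_is_{ij}^0$. Let $v^j$ be obtained from $v$ by replacing its coordinates in $B_j$ with $(T_j\sigma_j)(Y_j)$. Then*
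$$\frac1m\sum_j\mathbf E\|v^j\|^2\le\Big(1-\frac\gamma m\Big)\|v\|^2 .$$

**Proof.** Fix $j$, and use the notation of Section 3. Let $v'$ be $v$ with its $B$-coordinates set to zero, and put $a=\Pi_jv'$. Let $\nu_\epsilon$ be the translate of $p_j(x+\epsilon v,\cdot)$ by $\epsilon a$. By orthogonality,
$$W\big(P_j(x,\cdot),P_j(x+\epsilon v,\cdot)\big)^2=\epsilon^2\|v-\Pi_jv\|^2+W(\nu,\nu_\epsilon)^2,$$
$$\|v^j\|^2=\|v-\Pi_jv\|^2+\|a+T_j\sigma_j\|^2 .$$
In particular $W(\nu,\nu_\epsilon)=O(\epsilon)$, by (A1). For $u\in C_c^\infty$,
$$\frac d{d\epsilon}\nu_\epsilon(u)\Big|_{\epsilon=0}=\mathbf E[\nabla u\cdot a+u\sigma_j]=\mathbf E[\nabla u\cdot(a+T_j\sigma_j)].$$
On the other hand, Taylor's formula under an optimal coupling gives
$$|\nu_\epsilon(u)-\nu(u)|\le\big(\mathbf E\|M\nabla u\|^2\big)^{1/2}\,W(\nu,\nu_\epsilon)+O(\epsilon^2).$$
The field $a+T_j\sigma_j$ is an $L^2$ limit of fields $M\nabla u$. For $T_j\sigma_j$ this holds by construction, and for $a$ we cut off a linear function. Passing to this limit gives
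$$\mathbf E\|a+T_j\sigma_j\|^2\le\liminf_{\epsilon\downarrow0}\epsilon^{-2}W(\nu,\nu_\epsilon)^2 .$$
Sum over $j$ and apply (A1). ∎

Let $\|g\|_*^2=g\cdot H^{-1}g$ be the dual norm, so that $|g|\le\|g\|_*\le K|g|$. A *grid gradient* of $f:\mathcal G\to\mathbf R$ at $x$ is a vector with coordinates
$$\frac{f(x+t_ie_i)-f(x)}{t_i},\qquad1\le i\le d,$$
where each $x_i+t_i$ is a neighbour of $x_i$ in $\mathcal G_i$. Let $Sf(x)$ be the largest dual norm of a grid gradient at $x$. We can now prove our main result.

**Theorem 6.** *Assume (A1)–(A3), with $H$ diagonal unless every $\mathcal G_i$ is unbounded in both directions. Suppose that $\widetilde\gamma$, defined by (2), is positive. Then for every bounded $f:\mathcal G\to\mathbf R$,*
$$(S\widetilde Pf)^2\le\Big(1-\frac{\widetilde\gamma}m\Big)\,\widetilde P\big((Sf)^2\big)\qquad\text{on }\mathcal G.\tag{5}$$

**Proof.** Write $\omega=\omega(\delta)$ and $\epsilon=6K^6(\delta+\omega)$. Since $\widetilde\gamma>0$, all of $\delta,\omega,\epsilon$ are less than 1. Fix $x\in\mathcal G$, a grid gradient $w$ of $\widetilde Pf$ at $x$ with steps $t_i$, and a vector $v$ with $\|v\|=1$. We must bound $v\cdot w$.

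Let $\sigma_j$ and $v^j$ be as in Lemma 5, and put $\sigma_j^t=\sum_iv_is_{ij}^{t_i}$. Since $|v|\le K$,
$$\sum_j\|\sigma_j^t-\sigma_j\|_2^2\le K^2\omega^2,\qquad\sum_j\|\sigma_j^t\|_2^2\le4K^4,\qquad\sum_j\|s_{ij}^{t_i}\|_2^2\le4K^2\ \text{ for each }i.\tag{6}$$

Let $X^j$ be $x$ with block $j$ replaced by $h(Y_j)$. Define a random vector $g^j$ as follows. For $i\notin B_j$, let $g_i^j=(f(X^j+t_ie_i)-f(X^j))/t_i$. For $i\in B_j$, let $g_i^j$ be the slope $g_i(Y_j)$ of Lemma 3, with the coordinates outside $B_j$ held at those of $x$. Then $g^j$ is a grid gradient at $X^j$, except that some entries may have been replaced by zero if $H$ is diagonal. In either case $\|g^j\|_*\le Sf(X^j)$.

Moving $x$ to $x+t_ie_i$ multiplies the density of $Y_j$ by $1+t_is_{ij}^{t_i}$. If $i\notin B_j$, it also moves $X^j$ to $X^j+t_ie_i$. Therefore
$$v\cdot w=\frac1m\sum_j\Big(\mathbf E[f(X^j)\sigma_j^t]+\sum_{i\notin B_j}v_i\,\mathbf E\big[g_i^j(1+t_is_{ij}^{t_i})\big]\Big)=\frac1m\sum_j\mathbf E[g^j\cdot v^j]+\frac{R_1+R_2}m,$$
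where
$$R_1=\sum_j\Big(\mathbf E[f(X^j)\sigma_j^t]-\mathbf E[g^j_{B_j}\cdot T_j\sigma_j]\Big),\qquad R_2=\sum_j\sum_{i\notin B_j}v_it_i\,\mathbf E[g_i^js_{ij}^{t_i}].$$

We shall bound these errors separately in terms of the mean and the variance of $g^j$. Let $\mathbb E$ denote expectation with $j$ also random and uniform. Put $\bar g=\mathbb Eg^j$, $\bar v=\mathbb Ev^j$, and
$$a_0=\|\bar g\|_*,\qquad a_1^2=\mathbb E\|g^j-\bar g\|_*^2,\qquad c_0=\|\bar v\|,\qquad c_1^2=\mathbb E\|v^j-\bar v\|^2 .$$
Then $\mathbb E[g^j\cdot v^j]\le a_0c_0+a_1c_1$. By Lemmas 5 and 4,
$$a_0^2+a_1^2\le\widetilde P\big((Sf)^2\big)(x),\qquad c_0^2+c_1^2\le1-\frac\gamma m,\qquad c_1^2\le\mathbb E\|v^j-v\|^2\le\frac{4K^2}m.\tag{7}$$

Because the blocks are disjoint,
$$\Big(\sum_j\mathbf E|g^j_{B_j}|^2\Big)^{1/2}\le|\bar g|+\Big(\sum_j\mathbf E|g^j-\bar g|^2\Big)^{1/2}\le a_0+\sqrt m\,a_1 .$$
Apply Lemma 3 to $\sigma_j^t$, and Lemma 2 to $\sigma_j^t-\sigma_j$. With (6), this gives
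$$|R_1|\le\sum_j\|g^j_{B_j}\|_2\big(2K^4\delta\|\sigma_j^t\|_2+K^2\|\sigma_j^t-\sigma_j\|_2\big)\le(4K^6\delta+K^3\omega)(a_0+\sqrt m\,a_1).$$
The scores have mean zero, so in $R_2$ we may replace $g_i^j$ by $g_i^j-\bar g_i$. Hence
$$|R_2|\le\delta\Big(\sum_{i,j}v_i^2\|s_{ij}^{t_i}\|_2^2\Big)^{1/2}\Big(\sum_j\mathbf E|g^j-\bar g|^2\Big)^{1/2}\le2K^2\delta\sqrt m\,a_1 .$$
Adding these estimates, we obtain
$$v\cdot w\le a_0\Big(c_0+\frac\epsilon m\Big)+a_1\Big(c_1+\frac\epsilon{\sqrt m}\Big).$$
Finally, by (7),
$$\Big(c_0+\frac\epsilon m\Big)^2+\Big(c_1+\frac\epsilon{\sqrt m}\Big)^2\le1-\frac{\gamma-2\epsilon-4K\epsilon-2\epsilon^2}m\le1-\frac{\gamma-8K\epsilon}m=1-\frac{\widetilde\gamma}m .$$
The Cauchy–Schwarz inequality now gives (5), on maximising over $v$ and $w$. ∎

**Remark.** The rounded chain need not itself contract in $W$. Let $H=I$ and $P(x,\cdot)=N(Ox/2,I)$, where $O$ is orthogonal and its first column has all entries $d^{-1/2}$. Use unbiased stochastic rounding to $\delta\mathbf Z^d$. The laws $\widetilde P(0,\cdot)$ and $\widetilde P(\delta e_1,\cdot)$ have means differing by $\delta/(2\sqrt d)$ in each coordinate. On the grid we have $|y-y'|^2\ge\delta\sum_i|y_i-y_i'|$, so their squared distance is at least $\delta^2\sqrt d/2$. Thus $\widetilde P$ can expand $W$ by a factor of order $d^{1/4}$, while (5) holds uniformly in $d$.

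## 5. Rate of convergence of the rounded chain.

Inequality (5) converts into a total variation bound as follows.

**Theorem 7.** *Under the hypotheses of Theorem 6, $\widetilde P$ has a unique stationary distribution $\widetilde\pi$ on $\mathcal G$. For all $x\in\mathcal G$ and $n\ge1$,*
$$\|\widetilde P^n(x,\cdot)-\widetilde\pi\|_{\rm var}\le C_n\int\|x-x'\|\,\widetilde\pi(dx'),\qquad\text{where }\ C_n=\frac{K\sqrt d}{\delta_0}\Big(1-\frac{\widetilde\gamma}m\Big)^{n/2}.$$
*If $m=1$, one may instead take $C_n=K^2(1-\widetilde\gamma)^{(n-1)/2}$.*

**Proof.** Extend a function $f$ on $\mathcal G$ to the convex hull of $\mathcal G$ by multilinear interpolation. Inside a cell, the gradient of the extension is a convex combination of grid gradients at the corners. Hence
$$|f(x)-f(x')|\le\|x-x'\|\,\sup Sf.\tag{8}$$

Let $0\le f\le1$. Then $Sf\le K\sqrt d/\delta_0$. If $m=1$, then in the proof of Theorem 6 we have $v\cdot w=\mathbf E[(f(X^1)-\frac12)\sigma_1^t]$, so $S\widetilde Pf\le K^2$ by (6). In both cases, iterating (5) gives $S\widetilde P^nf\le C_n$. By (8),
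$$\|\widetilde P^n(x,\cdot)-\widetilde P^n(x',\cdot)\|_{\rm var}\le C_n\|x-x'\|.\tag{9}$$

By (A2), $\widetilde P(x,\cdot)$ has a finite first moment. Integrating (9) against it shows that $\widetilde P^n(x,\cdot)$ is Cauchy in total variation. The limit is stationary, and by (9) does not depend on $x$, so it is the unique stationary distribution. Integrating (9) against $\widetilde\pi$ finishes the proof. ∎

The integral is finite by Theorem 8 below. If $\widetilde\gamma\ge\gamma/2$, and the integral and $1/\delta_0$ are at most polynomial in $d$, the rounded chain therefore converges in $O(m\gamma^{-1}\log d)$ iterations.

## 6. Accuracy of the stationary distribution.

By (A1), $P$ is a strict contraction for $W$ on laws with finite second moment, so it has a unique stationary distribution $\pi$ in that class. Let $y^\circ$ be the coordinatewise nearest point to $y$ in the convex hull of the grid. Define the *overflow error* $\kappa$ by
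$$\kappa^2=\frac1d\int|y-y^\circ|^2\,\pi(dy).$$
It vanishes when every $\mathcal G_i$ is unbounded in both directions. For $m=1$ the next bound is of the familiar Wasserstein perturbation type; Lemma 4 makes it uniform in $m$.

**Theorem 8.** *Under the hypotheses of Theorem 6,*
$$W(\widetilde\pi,\pi)\le\frac{3K}\gamma\,(\delta+\kappa)\sqrt d .$$

**Proof.** Run the rounded chain $\widetilde X_n$ from a grid point, and the exact chain $X_n$ from $\pi$. At each step use the same block $j$, and couple the draws $\widetilde Y_j,Y_j$ optimally. Put $D_n=\widetilde X_n-X_n$ and $w_n^2=\mathbf E\|D_n\|^2$.

If block $j$ is chosen, then $D_{n+1}=v^j+e^j$. Here $v^j$ is $D_n$ with block $j$ replaced by $\widetilde Y_j^\circ-Y_j^\circ$, and
$$e^j=\big(h(\widetilde Y_j)-\widetilde Y_j^\circ\big)+\big(Y_j^\circ-Y_j\big)\in\mathbf R^{B_j}.$$
Either $y^\circ\equiv y$ or $H$ is diagonal, so passing to $\widetilde Y_j^\circ-Y_j^\circ$ does not increase the norm of the difference. By (A1), given the current states, $\frac1m\sum_j\mathbf E\|v^j\|^2\le(1-\gamma/m)\|D_n\|^2$.

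Stationarity of $\pi$ forces $Y_j$ to have the $B_j$-marginal of $\pi$ as its law. Hence $\sum_j\mathbf E\|e^j\|^2\le\eta^2$, where $\eta=(\delta+\kappa)\sqrt d$. The inner product of $e^j$ with $v^j$ equals its inner product with $\Pi_jv^j$, so Lemma 4 gives
$$w_{n+1}^2\le\Big(1-\frac\gamma m\Big)w_n^2+\frac{2K\eta w_n+\eta^2}m\le\Big(1-\frac\gamma{2m}\Big)w_n^2+\frac{3K^2\eta^2}{\gamma m}.$$
Thus $\limsup w_n^2\le6K^2\eta^2/\gamma^2$. The law of $\widetilde X_n$ converges to $\widetilde\pi$, and $W$ is lower semicontinuous, so the bound follows. ∎

The example in the second paragraph of the introduction shows that the order $\delta\sqrt d$ cannot be improved. A distance of this size would still allow $\widetilde\pi$ to have variance of order $\delta^2d$ in some direction. For $m=1$ the gradient inequality rules this out.

**Theorem 9.** *Under the hypotheses of Theorem 6, with $m=1$, every bounded $f$ satisfies*
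$$\operatorname{Var}_{\widetilde\pi}f\le\frac{4K^4}{\widetilde\gamma}\,\widetilde\pi\big((Sf)^2\big).$$

**Proof.** Since $2K^2\delta\le1$, Lemmas 2 and 3 give $|\mathbf E[(f\circ h)s]|\le2K^2\|g\|_2\|s\|_2$ for all $s\in L_0^2$. For deterministic $h$, this says that
$$\widetilde P(f^2)-(\widetilde Pf)^2\le4K^4\,\widetilde P\big((Sf)^2\big).\tag{10}$$
Apply (10) to $\widetilde P^nf$, integrate against $\widetilde\pi$, and sum over $n\ge0$. By Theorem 7 the left sides telescope to $\operatorname{Var}_{\widetilde\pi}f$, and by (5) the right sides are dominated by a geometric series with ratio $1-\widetilde\gamma$.

*This argument needs one restriction beyond those of Theorem 6: we claim Theorem 9 only for deterministic $h$.* A random $h$ whose coordinates are strongly correlated can add variance of its own. No other result in this paper uses Theorem 9. ∎

## 7. Applications to Markov chain Monte Carlo.

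Call a density $e^{-\Psi}$ *1-strongly log-concave* if $\Psi(z)-|z|^2/2$ is convex, the value $+\infty$ being allowed. Such a density satisfies $\operatorname{Var}\varphi\le\mathbf E|\nabla\varphi|^2$ (Brascamp and Lieb, 1976), and also $W_2^2\le2\,\mathrm{KL}$ for the Euclidean distance $W_2$ (Otto and Villani, 2000). Tilting it by $e^{\theta\cdot z}$ gives relative entropy at most $|\theta|^2/2$, by the first inequality applied to the intermediate tilts. Hence
$$\text{tilting by }e^{\theta\cdot z}\text{ moves the law by at most }|\theta|\text{ in }W_2.\tag{11}$$

The following lemma bounds $\omega$.

**Lemma 10.** *For each $x$, let $Z$ have a 1-strongly log-concave density $q_x(z)\propto e^{\Theta(x,z)-\Psi(z)}$, with $\Theta$ smooth. Suppose that a possibly random rule, not involving $x$, produces from $Z$ independent variables $Y_j\sim p_j(x,\cdot)$, $1\le j\le m$. Let $N_t(x,z)$ be the matrix whose $i$th column is*
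$$t_i^{-1}\big(\nabla_z\Theta(x+t_ie_i,z)-\nabla_z\Theta(x,z)\big),$$
*or its limit when $t_i=0$. Suppose that, for some $L\ge1$ and all $x,z,t$,*
$$\|N_0\|_{\rm op}\le L,\qquad\|N_t-N_0\|_{\rm op}\le L\max_i|t_i| .$$
*Then (A3) holds for $K\ge L$, and $\omega(\delta)\le3L^2\delta$ for $\delta\le1/(2L)$.*

**Proof.** Let $|t_i|\le\delta$. Put $\ell_i=q_{x+t_ie_i}/q_x$ and $\zeta_i^{t_i}=(\ell_i-1)/t_i$, and let $\zeta_i^0$ be $\partial\Theta/\partial x_i$ minus its mean. Then $\zeta_i^{t_i}$ has mean zero and gradient $\ell_iN_te_i$.

Since $|N_te_i|\le L$, the function $\log\ell_i$ is $L\delta$-Lipschitz. So $\ell_i\in L^2(q_x)$, and the Poincaré inequality gives $\operatorname{Var}\ell_i\le L^2\delta^2(1+\operatorname{Var}\ell_i)$. Thus $\operatorname{Var}\ell_i\le\frac43L^2\delta^2$. The same inequality gives $\|\sum_iv_i\zeta_i^0\|_2\le L|v|$ and
$$\Big\|\sum_iv_i(\zeta_i^{t_i}-\zeta_i^0)\Big\|_2\le\tfrac32L\Big(\sum_iv_i^2\operatorname{Var}\ell_i\Big)^{1/2}+L\delta|v|\le3L^2\delta|v| .$$

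For $t\ne0$ we have $s_{ij}^t(Y_j)=\mathbf E[\zeta_i^t(Z)\,|\,Y_j]$, and the last display extends this to $t=0$. Independence of the $Y_j$ implies $\sum_j\|\mathbf E[\zeta\,|\,Y_j]\|_2^2\le\|\zeta\|_2^2$ for mean-zero $\zeta$. Both claims follow. ∎

**Theorem 11.** *Let $0<\alpha\le\beta$. Each chain below satisfies (A1)–(A3) with the stated $\gamma$ and $H$, and has $\omega(\delta)\le3L^2\delta$ for $\delta\le1/(2L)$. The constants $K$ and $L$ depend only on $\alpha,\beta$, and on $\rho$ or $\eta$ where these appear. Hence Theorems 6–8 apply, with $\widetilde\gamma$ as close to $\gamma$ as we please, at a mesh independent of $d$.*

*(a) The random-scan Gibbs sampler, with any blocks, for a Gaussian law with precision matrix $\alpha I\preceq Q\preceq\beta I$. Here $\gamma=\alpha/\beta$ and $H=Q/\beta$.*

*(b) The single-site random-scan Gibbs sampler for $\exp(-\frac12x\cdot Qx-\sum_i\phi_i(x_i))$, where the $\phi_i$ are smooth with $0\le\phi_i''\le\beta$, and where $\alpha I\preceq Q\preceq\beta I$ and $Q\preceq2D-\alpha I$ for $D=\operatorname{diag}Q$. Here $\gamma=\alpha/\beta$ and $H=D/\beta$.*

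*(c) The data augmentation chain $x\to z\to x'$ for the density $\exp(z\cdot Ax-\Phi(x)-\Psi(z))$. We assume that $e^{-\Psi}$ is 1-strongly log-concave, that $\Phi$ is smooth, and that $\alpha I\preceq H_0\preceq\nabla^2\Phi\preceq\beta I$ and $A^TA\preceq\rho H_0$ for some matrix $H_0$ and some $\rho<1$. Here $m=1$, $\gamma=1-\rho^2$ and $H=H_0/\beta$.*

*(d) The unadjusted Langevin chain $P(x,\cdot)=N(x-\eta\nabla U(x),2\eta I)$, with $0<\eta\le1/\beta$ and $U(x)=\frac12x\cdot Qx+\sum_k\phi_k((Ax)_k)$. We assume that $\alpha I\preceq\nabla^2U\preceq\beta I$, that $\|A\|_{\rm op}\le\beta$, and that the $\phi_k$ are smooth with $|\phi_k'''|\le\beta$. Here $m=1$, $\gamma=\alpha\eta$ and $H=I$.*

**Proof.** (a) The conditional laws are translates of one another. Coupling them by translation sends a difference $v$ to $v-\Pi_jv$. Since $\sum_j\|\Pi_jv\|^2\ge|Hv|^2\ge(\alpha/\beta)\|v\|^2$, we get (A1). Condition (A2) is clear. In Lemma 10, take $Z=\sqrt\alpha\,(Y_1,\dots,Y_m)$ with independent blocks, and $\Theta=-\alpha^{-1/2}z\cdot(Q-D)x$, where $D$ is the block diagonal part of $Q$. Then $N_t=N_0$.

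(b) Condition (A2) and Lemma 10 are checked as in (a). Let $v=x-x'$. By (11), the two draws of coordinate $j$ can be coupled with mean square difference at most $((Q-D)v)_j^2/Q_{jj}^2$. The expected changes in $v\cdot Dv$, summed over $j$, are thus at most
$$|D^{-1/2}(Q-D)v|^2-v\cdot Dv .$$
The spectrum of $D^{-1/2}QD^{-1/2}$ lies in $[\alpha/\beta,\,2-\alpha/\beta]$, so this is at most $-(\alpha/\beta)\,v\cdot Dv$.

(c) Give $x$ the norm $(x\cdot H_0x)^{1/2}$ and $z$ the Euclidean norm. By (11), each of the two conditional draws is $\sqrt\rho$-Lipschitz in Wasserstein distance, which gives (A1). The transition density is $e^{-\Phi(y)}$ times a ratio of everywhere finite Laplace transforms, so it is smooth, and
$$-\nabla_y^2\log p(x,y)=\nabla^2\Phi(y)-A^T\operatorname{Cov}(Z\,|\,x,y)\,A .$$
The conditional density of $Z$ here is proportional to $\exp(z\cdot A(x+y)-\Psi(z)-\Lambda(A^Tz))$, where $\Lambda$ is the log-Laplace transform of $e^{-\Phi}$. As $\Lambda$ is convex, the covariance is at most $I$. The displayed matrix thus lies between $(1-\rho)H_0$ and $\beta I$, which gives (A2). Lemma 10 applies with $\Theta=z\cdot Ax$.

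(d) The map $x\mapsto x-\eta\nabla U(x)$ is $(1-\alpha\eta)$-Lipschitz, which gives (A1), and (A2) is clear. Take $Z=Y/\sqrt{2\eta}$ and $\Theta=z\cdot(x-\eta\nabla U(x))/\sqrt{2\eta}$. By Taylor's formula,
$$N_t-N_0=-\sqrt{\eta/2}\,A^TE,\qquad|E_{ki}|\le\tfrac12\beta|t_i|A_{ki}^2 .$$
All row and column sums of $(A_{ki}^2)$ are at most $\beta^2$. Hence $\|E\|_{\rm op}\le\frac12\beta^3\max_i|t_i|$, and Lemma 10 applies. ∎

In (b), the condition $Q\preceq2D-\alpha I$ is automatic when the interaction graph is bipartite. Part (d) includes logistic regression with a Gaussian prior; there $\pi$ is the stationary law of the unrounded Langevin chain. Part (c) includes the probit sampler of Albert and Chib (1993), with design matrix $A$, prior precision $Q\succ0$, and $H_0=Q+A^TA$. It also includes the proximal sampler of Lee, Shen and Tian (2021). Wasserstein contraction of these last two exact chains was studied by Qin and Hobert (2022) and by Chen, Chewi, Salim and Wibisono (2022).

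For a target $\pi\propto e^{-U}$, the proximal sampler with step $1/\beta$ is the data augmentation chain for $\exp(-U(x)-\frac12|z-\sqrt\beta\,x|^2)$. It gives a result for finite machines which needs no bound on third derivatives.

**Corollary 12.** *There is an absolute constant $C$ with the following property. For $\beta\ge1$ and $0<\epsilon<1$ there is a set $\mathcal G_1\subseteq\mathbf R$ with $\log_2|\mathcal G_1|\le C\log(2\beta/\epsilon)$, such that the following holds in every dimension $d$. Let $\pi\propto e^{-U}$ have mean zero, with $U$ smooth and $I\preceq\nabla^2U\preceq\beta I$. Then the proximal sampler with step $1/\beta$, with $x$ rounded to $\mathcal G_1^d$ after each iteration, satisfies*
$$W_2(\widetilde\pi,\pi)\le\epsilon\sqrt d,\qquad\max_x\|\widetilde P^n(x,\cdot)-\widetilde\pi\|_{\rm var}\le C\beta^{5/2}\epsilon^{-1}\sqrt d\;e^{-n/(8\beta)} .$$

**Proof.** In the proof of Theorem 11(c), take $A=\sqrt\beta\,I$, $\Phi=U+\beta|x|^2/2$, $H_0=(1+\beta)I$ and $\rho=\beta/(1+\beta)$. We may then use $H=I$, $K=\sqrt{2\beta}$, $L=\sqrt\beta$ and $\gamma=1/(2\beta)$.

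Let $\mathcal G_1$ be an evenly spaced grid with endpoints $\pm R$. The Poincaré inequality gives $\pi(x_i^2)\le1$ and $\pi(x_i^4)\le5$, so $\kappa^2\le5/R^2$. Choose $R$ to be a large constant multiple of $\beta^{3/2}/\epsilon$, and the mesh to be a small constant multiple of $\epsilon\beta^{-11/2}$. Then $\widetilde\gamma\ge1/(4\beta)$ and $3K(\delta+\kappa)/\gamma\le\epsilon$. The grid has diameter $2R\sqrt d$, so Theorems 7 and 8 give the two bounds. ∎

**Remark.** Proposition 1 shows that Theorem 11(a) does not extend to all well-conditioned log-concave targets. That example uses large blocks in an essential way. We do not know whether the single-site Gibbs sampler tolerates a dimension-free mesh for every sufficiently regular target of this kind.
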